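# Collaborative Causal Inference Without a Common Covariate Set: Tree-Depth Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative inverse propensity weighting estimates a treatment effect from sites that cover the target population only jointly. It evaluates every site's propensity model at every patient, so each site must record the covariates used by all the others. We determine how many covariates are really needed. Join two covariates when some site selects on both. Overall overlap guarantees identification if and only if the number of covariates recorded per patient is at least the tree-depth of this graph.

At the threshold, an explicit estimator has the same variance guarantee as full collaboration. With suitable weights it is never worse than meta-analysis. With one covariate fewer, identification can fail even for known propensities and adaptive questionnaires. Below roughly the cube root of the threshold, on every graph, the data can be compatible with almost every possible value of the effect.

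## 1 Introduction

Clinical sites enroll different kinds of patients, and often no single site covers the population of interest. Guo, Karimireddy and Jordan (2024) show that the average treatment effect (ATE) can still be estimated if the sites cover it together. Their estimator, Clb-IPW, divides each outcome by the sum of all sites' propensity scores.

This has a cost at the time of data collection. A site in a meta-analysis needs only the covariates that drive its own selection. Under Clb-IPW, if one site screens on a biopsy, all sites need the biopsy. The list grows as sites join, and no later sharing of data supplies a measurement that was never taken.

How much of this recording is necessary? Let $e_k$ be the propensity of site $k$ for a given arm, and suppose that it depends on the covariates in a set $C_k$. The two existing weights and ours are

$$
h_k^{\rm Meta}=\frac{\eta_k}{e_k(x_{C_k})},\qquad h_k^{\rm Clb}=\frac1{\sum_r e_r(x_{C_r})},
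$$

$$
h_k^{\rm Tree}=h_k(x_{R_k})\quad\text{with}\quad \sum_k e_kh_k=1. \tag{1}
$$

Here $R_k\supseteq C_k$ is a path from a root in a forest whose vertices are the covariates.

We prove three main results. First, overall overlap yields weights of the form (1), with a variance bound that does not depend on the forest (Theorem 1). Second, forests are the only possibility: any recording scheme that guarantees identification contains one (Theorem 2). The required number of covariates is therefore exactly a tree-depth. Third, well below this number the failure can be almost total (Theorem 3).

## 2 Problem Setup

We begin with an example in which overall overlap does not identify the effect.

**Example 1 (Three trials).** Trial 1 enrolls elderly patients, trial 2 enrolls diabetic patients, and trial 3 enrolls those who are neither. Each records only what it screens on. The four combinations of the two traits are equally frequent. Let the effect be $\theta$ for patients with exactly one trait, $-\theta$ for those with both, and $0$ for the rest. Everyone is eligible somewhere, and every trial sees an effect of zero. The ATE is $\theta/4$.

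We use the sampling-selecting framework of Guo et al. (2024). There are $K\ge2$ sites and $N$ independent individuals. Each individual has covariates $X\in[0,1]^d$ with known target law $P$, and potential outcomes $Y(0),Y(1)\in[0,1]$. Discrete covariates are coded by intervals. The indicator $S$ equals $(k,z)$ if the individual enters arm $z$ of site $k$, in which case $Y=Y(z)$. Otherwise $S=\emptyset$. Write

$$
e^{(k,z)}(x)=\mathbb P\{S=(k,z)\mid X=x\},\qquad \mu_z=\mathbb E\,Y(z),\qquad \tau=\mu_1-\mu_0\in[-1,1].
$$

The propensities are known except in Section 3.3.

**Assumption 1 (Unconfoundedness).** $(Y(0),Y(1))\perp S\mid X$.

**Assumption 2 (Overall overlap).** $\sum_k e^{(k,z)}(x)\ge c>0$ for all $x\in[0,1]^d$ and both $z$.

**Assumption 3 (Local criteria).** $e^{(k,z)}(x)$ depends only on $x_{C_k}$. The sets $C_k$ are nonempty and their union is $[d]$.

Put $t=\max_k|C_k|$. Our lower bounds use only *eligibility models*, in which $e^{(k,z)}=\mathbf 1_{E_k}/(2K)$ for sets $E_k$ that depend on $x_{C_k}$ and cover the cube. Each site is then a balanced randomized trial, and $c=1/(2K)$.

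**Recording.** Site $k$ has a nonempty family $\mathcal R_k$ of permitted *forms*, each a set $R$ with $C_k\subseteq R\subseteq[d]$. A *recording rule* gives a patient in $(k,z)$ the form $R\in\mathcal R_k$ with probability $\rho_{k,z,R}(X_R)$, independently of the outcomes given $X$ and $S$. The analyst sees $(k,z,R,X_R,Y)$. This covers fixed forms, random forms, and interviews in which each question depends on earlier answers.

A *budget* $D\ge t$ permits every form of size at most $D$. We call $\tau$ *identified* if it is determined by $P$, the propensities, the recording rule and the law of the records.

**Forests.** The *criteria graph* $G$ has vertex set $[d]$, with an edge between any two covariates in a common $C_k$. An *elimination forest* is a rooted forest on $[d]$ in which each $C_k$ lies on a root-to-leaf path. The *tree-depth* $\operatorname{td}(G)$ is the least height of such a forest, counted in vertices (Nešetřil and Ossona de Mendez, 2006).

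Let $A(v)$ consist of $v$ and its ancestors. Let $v_k$ be the deepest vertex of $C_k$, and put $R_k=A(v_k)$. The forest is *admissible* if each $R_k$ is contained in a form of $\mathcal R_k$. Under budget $D$, an admissible forest exists exactly when $D\ge\operatorname{td}(G)$.

### 2.1 Related Work

Guo et al. (2024) and Khellaf, Bellet and Josse (2025) aggregate local propensities under overall overlap, with a common covariate set. Han, Shen and Zubizarreta (2023) allow covariate mismatch and combine site-wise estimates. The closest statistical work is Steingrimsson et al. (2022), where trials record different covariates. They require positivity within each group of trials that record the same set. We require it only for the whole collaboration. Weights that form a partition of unity are classical in multiple-frame surveys (Hartley, 1962) and multiple importance sampling (Veach and Guibas, 1995).

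For eligibility models on finite alphabets, (1) is a Nullstellensatz refutation of the statement that some patient is eligible nowhere (Beame et al., 1996). The signed measures in our lower bounds are called designs in that literature. Tight degree bounds are known for particular formulas, including induction (Buss and Pitassi, 1998), Tseitin formulas (Grigoriev, 1998) and pebbling (de Rezende et al., 2020). Göös et al. (2022) introduced approximate refutations and bounded their degree through the approximate degree of OR. Lemma 3 follows that strategy.

For arbitrary constraint graphs, treewidth characterizes local consistency (Atserias, Bulatov and Dalmau, 2007), and tree-depth characterizes existential-positive quantifier rank (Rossman, 2008). These results do not address signed weights, which an estimator is free to use. Theorems 1 and 2 show that the worst-case Nullstellensatz degree on a graph, counted in variables per term, equals its tree-depth. Theorem 3 gives an approximate version. To our knowledge both statements are new.

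The construction for Theorem 2 borrows iterated immediate snapshots from distributed computing (Borowsky and Gafni, 1997; Herlihy and Shavit, 1999). The split into large and small treewidth in Theorem 3 is in the spirit of Kawarabayashi and Rossman (2018).

## 3 Collaborative Weighting Along a Forest

### 3.1 The Tree-IPW estimator

Fix an elimination forest and an arm $z$, and write $e_k=e^{(k,z)}$. Add a vertex $0$ above the roots, with $A(0)=\emptyset$. Choose working variances $s_k(x_{R_k})\le1$ that are bounded away from zero. The default is $s_k=1$. We use the conventions $1/0=\infty$, $1/\infty=0$ and $0/0=0$.

> **Algorithm 1 (Tree-IPW).** Run steps 1–3 for each arm.
>
> 1. From the leaves upward, compute
> $$L_v=\sum_{k:\,v_k=v}\frac{e_k}{s_k}+\sum_{u\text{ child of }v}M_u,\qquad M_u=\frac1{\mathbb E[1/L_u\mid X_{A(v)}]}.$$
> 2. From the top downward, set $W_0=1$ and $W_u=W_vM_u/L_v$ for each child $u$ of $v$. Put $h_k=W_{v_k}/(s_kL_{v_k})$.
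> 3. Site $k$ reports $\sum h_k(X_i)Y_i$ and $\sum h_k(X_i)$ over its patients in arm $z$. The server adds each quantity over sites and takes their ratio $\hat\mu_z$.
> 4. Return $\hat\tau_{\rm Tree}=\hat\mu_1-\hat\mu_0$.

Both $L_v$ and $W_v$ depend only on $x_{A(v)}$. Hence site $k$ needs to record only $X_{R_k}$.

With $\xi_z=Y(z)-\mu_z$, the asymptotic variances of the two benchmarks are

$$
v^2_{\rm Clb}=\sum_z\mathbb E\frac{\xi_z^2}{\sum_ke^{(k,z)}},\qquad
v^2_{\rm Meta}=\min_{\sum\eta_k=1}\sum_{k,z}\eta_k^2\,\mathbb E\frac{\xi_z^2}{e^{(k,z)}}.
$$

Assumption 2 gives $v^2_{\rm Clb}\le2/c$, while $v^2_{\rm Meta}$ may be infinite.

**Theorem 1 (Tree-IPW estimator).** Under Assumptions 1–3, $\sum_ke_kh_k=1$ almost surely in each arm, and

$$
\sqrt N(\hat\tau_{\rm Tree}-\tau)\xrightarrow{d}\mathcal N(0,v^2_{\rm Tree}).
$$

With $s_k=1$ we have $v^2_{\rm Tree}\le2/c$. With $s_k=\mathbb E[\xi_z^2\mid X_{R_k}]$, assumed bounded away from zero,

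$$
v^2_{\rm Clb}\le v^2_{\rm Tree}\le\min\{v^2_{\rm Meta},\,2/c\}.
$$

The quantity $M_u$ is the precision that the sites below $u$ can offer before $X_u$ is examined. Each vertex performs an inverse-variance meta-analysis of its branches, conditional on the covariates that they share.

In Example 1, place age above diabetes, so that trial 2 also records age. The algorithm gives weight zero to the elderly patients of trial 2, which removes the double counting.

### 3.2 Approaching full efficiency

A constant multiple of the tree-depth can recover most of the remaining efficiency. For each patient at site $k$, form a group $\mathcal G$ that contains $k$ and, independently, each other site with probability $\alpha>0$. Record $\bigcup_{r\in\mathcal G}R_r$, and use in step 3 the weight

$$
h_{\mathcal G}=\sum_{r\in\mathcal G}e_rh_r\Big/\sum_{r\in\mathcal G}e_r.
$$

**Proposition 1.** Suppose also that all $e^{(k,z)}\le\bar e$. The resulting estimator is asymptotically normal around $\tau$, with variance $v_\alpha^2$ satisfying

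$$
v_\alpha^2-v^2_{\rm Clb}\le\frac{6\bar e}{c\alpha}\,(v^2_{\rm Tree}-v^2_{\rm Clb}).
$$

If $\bar e\le B/K$, an average of $(1+6B/(c\varepsilon))\operatorname{td}(G)$ covariates per patient therefore removes all but a fraction $\varepsilon$ of the gap, for any $K$ and $d$.

### 3.3 Estimated nuisance models

Let $\hat e_k(x_{C_k})\ge0$ be bounded, with $\sum_k\hat e_k\ge c$. Let $\hat m_k(x_{R_k})\in[0,1]$ estimate $m_k=\mathbb E[Y(z)\mid X_{R_k}]$. Both are fitted on independent data.

Run steps 1 and 2 with $\hat e_k$ and $s_k=1$, taking $M_u$ to be the conditional essential infimum of $L_u$. With the resulting weights $\hat h_k$, the analogue of the decoupled AIPW estimator of Guo et al. (2024) is

$$
\tilde\mu_z=\sum_k\Big\{\int\hat e_k\hat h_k\hat m_k\,dP+\frac1N\sum_{i:\,S_i=(k,z)}\hat h_k(X_i)\big(Y_i-\hat m_k(X_i)\big)\Big\}.
$$

**Proposition 2.** Given the fitted models, $\tilde\mu_z$ has variance at most $1/(c^2N)$ and absolute bias at most $c^{-1}\sum_k\|\hat e_k-e_k\|_{L^2(P)}\|\hat m_k-m_k\|_{L^2(P)}$.

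With a forest of least height, no nuisance function has more than $\operatorname{td}(G)$ arguments.

## 4 Necessity of the Forest

### 4.1 The exact threshold

One might hope to record less by using negative weights, by asking different patients different questions, or by pooling all records. In the worst case, none of these saves a single covariate.

**Theorem 2 (Exact threshold).** Fix the sets $C_k$ and the families $\mathcal R_k$.

1. If an admissible forest exists, then one fixed form per site identifies $\tau$ for every target and every model satisfying Assumptions 1–3.
2. If none exists, then there is an eligibility model under which $\tau$ is not identified. This holds for every recording rule and every target with a density bounded away from zero.

In particular, a budget $D$ guarantees identification if and only if $D\ge\operatorname{td}(G)$.

### 4.2 The size of the failure

Theorem 2 leaves open whether the ambiguity is large enough to matter. Let $w$ be one plus the treewidth of $G$, that is, the least possible maximum bag size in a tree decomposition.

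**Theorem 3 (Almost no information).** Let $0<\varepsilon<1$, $D\ge t$ and $q=\lceil\log_2(6D^3/\varepsilon)\rceil$. Suppose that

$$
w>8D^2/\varepsilon\qquad\text{or}\qquad\operatorname{td}(G)>wDq.
$$

One of these holds whenever $\operatorname{td}(G)>8D^3q/\varepsilon$. Then there are an eligibility model, a target with density bounded away from zero, and a family of outcome laws such that:

1. $\tau$ takes every value in $[-1+\varepsilon,\,1-\varepsilon]$;
2. under any recording rule of budget $D$, the law of the records is the same throughout the family.

Every estimator then has worst-case mean squared error at least $(1-\varepsilon)^2$, at every sample size. Reporting zero without any data has error at most $1$. In the same model, Theorem 1 gives root-$N$ estimation once the budget reaches $\operatorname{td}(G)$.

In the other direction, approximate inclusion–exclusion (Linial and Nisan, 1990) limits how far such a statement can extend.

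**Proposition 3.** Let $\bar c=\max\{c,1/K\}$, and suppose $D\ge gt$ for an integer $g\ge1$. Under Assumptions 1–3, some recording rule of budget $D$ identifies a number within $2e^{-2g\sqrt{\bar c}}$ of $\tau$.

## 5 Examples

Clb-IPW records all $d$ covariates in each of the following collaborations. The constants $a_\varepsilon>0$ depend only on $\varepsilon$.

**A shared pool.** Each site selects on part of a common pool of $m$ covariates, and on some covariates that no other site uses. Putting the pool at the top of the forest gives $\operatorname{td}(G)\le m+t$. No site has to measure another site's private covariates, however many sites join.

**A chain.** Let $C_k=\{k,k+1\}$. The threshold is exactly $\lceil\log_2(d+1)\rceil$. Since $w=2$, Theorem 3 applies for $2\le D\le a_\varepsilon\log d/\log\log d$. The passage from almost no information to root-$N$ estimation takes place within a factor $O(\log\log d)$.

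**An expander.** Let the $C_k$ be the edges of a 3-regular expander, whose treewidth and tree-depth are of order $d$. Each site selects on two covariates, yet guaranteed identification needs $\Theta(d)$. Theorem 3 applies for $2\le D\le a_\varepsilon\sqrt d$. Since $K=3d/2$, Proposition 3 makes the ambiguity vanish when $D/\sqrt d\to\infty$. The threshold for approximate identification is therefore $\Theta(\sqrt d)$.

## 6 Conclusion

The recording cost of collaboration under overall overlap is the tree-depth of the criteria graph. This is a worst-case statement over selection models. Particular models may need less, and our hard instances divide each covariate into many categories. The positive results use overlap at every point of the product space, including combinations that the target never takes.

One exponent remains open. Almost total ambiguity is possible on every graph up to a budget of $\operatorname{td}(G)^{1/3-o(1)}$, and expanders show that $1/3$ cannot be raised above $1/2$.

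## Appendix A: Proofs

### A.1 Preliminaries

For a signed measure $\nu$ on a finite product, write $\nu_R$ for its marginal on $R$, and put $\|\nu\|=\sum_\omega|\nu(\omega)|$. Both lower bounds construct a signed population of total mass one that no site can detect.

**Lemma 1.** Let $\Omega=\prod_{v\in[d]}\Omega_v$ be finite. Let the sets $E_k$ cover $\Omega$, with $E_k$ depending only on $\omega_{C_k}$. Suppose that $\nu(\Omega)=1$ and

$$
\nu_R(\omega_R)=0\qquad\text{for all }k,\ R\in\mathcal R_k,\ \omega\in E_k. \tag{2}
$$

Then there is an eligibility model with the following property. For each target with density bounded away from zero, there are $a>0$ and outcome laws realizing every $\tau\in[-a,a]$ that no recording rule distinguishes. Any $a<1/\|\nu\|$ is attained by some such target.

*Proof.* Code $\Omega_v$ by equal subintervals of $[0,1]$, and take the eligibility model given by the $E_k$. Spread $\nu$ uniformly within each cell, and call its density $n$. For a target density $p$, put $f=\theta n/p$. If $|\theta|$ is small, then $|f|\le1$.

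Given $X$, let $Y(1)$ be Bernoulli with mean $(1+f(X))/2$, independently of $S$. Set $Y(0)=1-Y(1)$. Then $\tau=\int fp=\theta$. A record $(k,z,R,x_R,y)$ has density

$$
e^{(k,z)}(x_{C_k})\,\rho_{k,z,R}(x_R)\int\frac{p(x)\pm\theta n(x)}2\,dx_{[d]\setminus R}.
$$

By (2), the integral of $n$ vanishes wherever the first factor is positive. So this density does not depend on $\theta$.

For the last claim take $p=a|n|+1-a\|\nu\|$. Then $|f|\le1$ for all $|\theta|\le a$. ∎

### A.2 Proof of Theorem 1

Fix an arm and put $g_k=e_k/s_k\ge e_k$. Define each $M_u$ through a regular conditional law of $X_u$, so that $M_u\ge\inf_{x_u}L_u$ everywhere.

*The root has $L_0\ge c$.* Fix $\delta>0$ and construct $x$ from the top down. Once $x_{A(v)}$ is chosen, choose $x_u$ for each child $u$ so that $L_u(x)\le M_u(x)+\delta$. Each coordinate is chosen exactly once. Summing the definition of $L_v$ over all vertices gives

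$$
c\le\sum_kg_k(x)=L_0+\sum_{u\ne0}\{L_u(x)-M_u(x)\}\le L_0+d\delta.
$$

Now let $\delta\to0$.

*Moments of the weights.* If $W_u>0$ then $M_u>0$, and hence $L_u>0$ almost surely. Put $\phi_k=e_kh_k=W_{v_k}g_k/L_{v_k}$. At each vertex $v$, almost surely,

$$
W_v=\sum_{k:\,v_k=v}\phi_k+\sum_{u}W_u,\qquad
\frac{W_v^2}{L_v}=\sum_{k:\,v_k=v}\frac{\phi_k^2}{g_k}+\sum_u\frac{W_u^2}{M_u},
$$

where $u$ ranges over the children of $v$. Since $W_u$ is a function of $X_{A(v)}$, we have $\mathbb E[W_u^2/M_u]=\mathbb E[W_u^2/L_u]$. Both identities telescope, giving

$$
\sum_ke_kh_k=1,\qquad\sum_k\mathbb E[e_ks_kh_k^2]=\frac1{L_0}\le\frac1c. \tag{3}
$$

*Normality.* Let $H_z=\sum_k\mathbf 1\{S=(k,z)\}h_k(X)$. By Assumption 1 and (3), $H_z$ is square integrable and has mean one given $(X,Y(0),Y(1))$. Moreover,

$$
\hat\mu_z-\mu_z=\sum_iH_{iz}\xi_{iz}\Big/\sum_iH_{iz}.
$$

The variables $H_0\xi_0$ and $H_1\xi_1$ are centered and have product zero. The central limit theorem and Slutsky's lemma give normality, with

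$$
v^2_{\rm Tree}=\sum_z\mathbb E\big[\xi_z^2\,\mathbb E(H_z^2\mid X)\big],\qquad \mathbb E(H_z^2\mid X)=\sum_ke_kh_k^2. \tag{4}
$$

*Comparisons.* For $s_k=1$, use $\xi_z^2\le1$ and (3). For the second choice of $s_k$, each arm contributes exactly $1/L_0\le 1/c$.

Cauchy–Schwarz gives $\sum_ke_kh_k^2\ge1/\sum_ke_k$. Hence $v^2_{\rm Tree}\ge v^2_{\rm Clb}$.

The conditional harmonic mean is monotone, satisfies the tower property, and is superadditive by Minkowski's inequality with exponent $-1$. Induction up the forest therefore gives $L_0\ge\sum_k1/\mathbb E[s_k/e_k]$. By Cauchy–Schwarz, $1/L_0\le\sum_k\eta_k^2\,\mathbb E[s_k/e_k]$ whenever $\sum_k\eta_k=1$. Since $\mathbb E[s_k/e_k]=\mathbb E[\xi_z^2/e_k]$, summing over arms gives $v^2_{\rm Tree}\le v^2_{\rm Meta}$. ∎

### A.3 Proof of Propositions 1 and 2

*Proposition 1.* Fix an arm and condition on $X$. Put $e_+=\sum_ke_k$ and $\delta_k=h_k-1/e_+$. Then $\sum_ke_k\delta_k=0$ and

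$$
V:=\sum_ke_k\delta_k^2=\sum_ke_kh_k^2-1/e_+.
$$

Let $\mathcal G$ contain every site independently with probability $\alpha$. The group used at site $k$ has this law conditioned on $k\in\mathcal G$. Write $e_{\mathcal G}=\sum_{k\in\mathcal G}e_k$ and $\Delta=\sum_{k\in\mathcal G}e_k\delta_k$.

The new $H_z$ has mean $\alpha^{-1}\mathbb E\sum_{k\in\mathcal G}e_kh_k=1$. Since $\mathbb E\Delta=0$, its second moment is

$$
\alpha^{-1}\mathbb E[e_{\mathcal G}h_{\mathcal G}^2]=1/e_++\alpha^{-1}\mathbb E[\Delta^2/e_{\mathcal G}].
$$

We have $\mathbb E\Delta^2\le\alpha\bar eV$. So the event $e_{\mathcal G}\ge\alpha e_+/2$ contributes at most $2\bar eV/(\alpha e_+)$ to the last term.

The complementary event has probability at most $4\bar e/(\alpha e_+)$ by Chebyshev's inequality, and conditioning on $k\in\mathcal G$ cannot raise that probability. Since $\Delta^2/e_{\mathcal G}\le\sum_{k\in\mathcal G}e_k\delta_k^2$, it contributes at most $4\bar eV/(\alpha e_+)$.

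The last term is thus at most $6\bar eV/(c\alpha)$. The argument for (4) completes the proof. ∎

*Proposition 2.* The proofs of $L_0\ge c$ and of $\sum_k\hat e_k\hat h_k=1$ are unchanged. Now $M_u\le L_u$ almost surely, so $W_u/L_u\le W_v/L_v$ along each edge. Hence $0\le\hat h_k\le1/c$, which gives the variance bound.

Also $\mu_z=\sum_k\mathbb E[\hat e_k\hat h_km_k]$. Subtracting this from $\mathbb E\tilde\mu_z$ leaves $\sum_k\mathbb E[\hat h_k(e_k-\hat e_k)(m_k-\hat m_k)]$. Apply Cauchy–Schwarz. ∎

### A.4 Proof of Theorem 2

Part 1 follows from Theorem 1. For part 2 we construct the objects in Lemma 1.

Let $\pi$ be an ordered partition of a nonempty set $R$ into $m$ blocks. Its sign is $(-1)^{|R|-m}$. Let $\pi(v)$ be the union of the blocks up to and including the one that contains $v$.

Put $r=\binom d2+1$. A *run on $R$* is a sequence $(\pi_1,\dots,\pi_r)$ of ordered partitions of $R$, and its sign is the product of their signs. The run gives each $v\in R$ the *states*

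$$
\sigma_v^0=v,\qquad\sigma_v^j=\big(v,\{\sigma_u^{j-1}:u\in\pi_j(v)\}\big),\quad 1\le j\le r.
$$

Call $v$ the *owner* of the state, and call the set in its second component its *view*. Since $v\in\pi_j(v)$, a state determines all earlier states of its owner. Within one run, any two views at the same level are nested.

Let $\Omega_v$ be the set of final states of $v$ over all runs on all sets containing $v$. Define

$$
\nu^R=\sum_{\text{runs on }R}\operatorname{sign}(\text{run})\,\delta_{(\sigma^r_v)_{v\in R}},\qquad\nu=\nu^{[d]}.
$$

**Lemma 2.** For every nonempty $R$, the marginal $\nu_R$ equals $\nu^R$. In particular, $\nu$ has mass one.

*Proof.* It suffices to show that summing out one coordinate $u$ takes $\nu^R$ to $\nu^{R\setminus\{u\}}$.

Consider a run in which $\{u\}$ is not the last block of every partition. Let $j$ be the last round in which it is not. Modify $\pi_j$ as follows. If $\{u\}$ is a block, merge it with the next block. Otherwise, split $u$ off as a block immediately before the rest of its block.

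This operation preserves $j$, is an involution, and reverses the sign. It leaves $\pi_j(v)$ unchanged for all $v\ne u$. In later rounds $\{u\}$ is last, so no other view contains the altered states of $u$. The paired runs therefore give the same final states on $R\setminus\{u\}$, and they cancel.

In the remaining runs $\{u\}$ is always last. Deleting it gives each run on $R\setminus\{u\}$ exactly once, with the same sign and states. Finally, a singleton has just one run, whose sign is $+1$. ∎

Let $E_k$ consist of those $\omega$ for which no run on any $R\in\mathcal R_k$ has final states $\omega_{C_k}$ on $C_k$. Lemma 2 gives (2). It remains to show that the $E_k$ cover $\Omega$.

Suppose that $\omega$ lies in no $E_k$. We derive an admissible forest, contrary to the hypothesis.

Let $\omega_v^j$ be the level-$j$ state determined by $\omega_v$. Define a graph $G_j$ on $[d]$ by joining $u\ne v$ if some run gives them the states $\omega_u^j$ and $\omega_v^j$ simultaneously. Then

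$$
G_0\supseteq G_1\supseteq\dots\supseteq G_r\supseteq G,
$$

where the last inclusion holds because $\omega$ lies in no $E_k$. Since $r>\binom d2$, we have $G_j=G_{j-1}$ for some $j\ge1$.

Let $V_v$ be the view of $\omega_v^j$. Write $u\prec v$ if $V_u\subsetneq V_v$, or if $V_u=V_v$ and $u<v$. This is a strict partial order, and vertices adjacent in $G_j$ are comparable. We check three properties.

1. *It is the ancestor order of a forest.* Let $u,u'\preceq v$ be distinct. Then $V_v$ contains $\omega_u^{j-1}$ and $\omega_{u'}^{j-1}$, so any run that produces $\omega_v$ produces both. Hence $u$ and $u'$ are adjacent in $G_{j-1}=G_j$, and so they are comparable. The predecessors of each vertex thus form a chain.
2. *Each $C_k$ lies on a root-to-leaf path.* It is a clique of $G_j$, and hence a chain.
3. *The forest is admissible.* The state $\omega_{v_k}$ is produced by a run on some $R\in\mathcal R_k$. If $u\preceq v_k$, then $V_{v_k}$ contains a state owned by $u$, so $u\in R$. Thus $A(v_k)\subseteq R$.

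This contradiction shows that the $E_k$ cover $\Omega$. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 3

A *$D$-system* on a graph $H$ consists of:

- a finite alphabet for each vertex;
- constraints, each on one vertex or on the two ends of an edge, that cannot all be satisfied;
- a signed measure $\nu$ of mass one such that, whenever $|R|\le D$, $\nu_R$ vanishes on every assignment that violates a constraint contained in $R$.

Its norm is $\|\nu\|$. A system on a subgraph extends to $H$ by giving the other vertices one-letter alphabets.

Given a $D$-system on $G$, let $E_k$ be the event that some constraint contained in $C_k$ fails. Every vertex and every edge lies in some $C_k$, so these events cover $\Omega$. They also satisfy (2) for budget $D$. By Lemma 1, it suffices to find a $D$-system of norm less than $1/(1-\varepsilon)$.

**Lemma 3 (Large treewidth).** If $w>8D^2$, then $G$ has a $D$-system of norm at most $(1-8D^2/w)^{-1}$.

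*Proof.* Pass to a component $H$ of treewidth $w-1$. Such a graph contains a *well-linked* set $\Lambda$ of $w$ vertices: any two subsets of $\Lambda$ of equal size $m$ are joined by $m$ vertex-disjoint paths (Reed, 1997; see Harvey and Wood, 2017).

Let $|R|\le D$. The components of $H-R$ cannot be divided into two groups that each contain more than $D$ vertices of $\Lambda$. Since $|\Lambda\setminus R|>3D$, some component $\Gamma$ contains more than $D$ of them. Otherwise we could collect components holding between $D+1$ and $2D$, and leave more than $D$. The other components then hold at most $D$ in total, so $|\Lambda\setminus\Gamma|\le2D$.

We use Tseitin constraints. Fix bits $\chi_v$ with odd sum. Each vertex holds one bit for each incident edge. The two ends of an edge must agree on its bit, and the bits at $v$ must sum to $\chi_v$ modulo 2. These constraints are unsatisfiable.

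For $U\subseteq\Lambda$ of odd size, let $Q_U$ be uniform on the edge labelings whose parity constraints fail exactly on $U$. By connectivity, these sets of labelings are nonempty and have equal size. For odd $j\le w$, let $Q_j$ be the average of $Q_U$ over $|U|=j$. Agreement constraints never fail under these measures.

Fix a labeling $y$ of the edges meeting $R$ that violates a parity constraint in $R$. Under $Q_U$, its probability is a constant independent of $U$ times the indicator of the following equations modulo 2:

- for each $v\in R$, the labels at $v$ sum to $\chi_v+\mathbf 1_U(v)$;
- for each component $\Gamma'$ of $H-R$, the labels leaving $\Gamma'$ sum to $\sum_{v\in\Gamma'}(\chi_v+\mathbf 1_U(v))$.

For odd $|U|$ these equations add up to $0=0$, so the one for $\Gamma$ can be dropped. The remaining expression depends only on $U\setminus\Gamma$, and it vanishes when that set is empty. It is therefore a multilinear polynomial in at most $2D$ indicators $\mathbf 1_U(v)$, with no constant term.

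A product of $m$ distinct indicators has average $\binom jm/\binom wm$ over $|U|=j$. So the probability of $y$ under $Q_j$ is a polynomial in $j$ of degree at most $2D$ that vanishes at $0$.

We now extrapolate to $0$, as in Nisan and Szegedy (1994). Let $f$ be a polynomial of degree at most $2D$, and put $M=\max_{[0,w]}|f|$. Markov's inequality for polynomials gives $|f'|\le8D^2M/w$ on $[0,w]$. Every point of this interval is within distance 1 of an odd integer in it. Hence

$$
|f(0)|\le M\le(1-8D^2/w)^{-1}\max_{j\le w\text{ odd}}|f(j)|.
$$

By the Hahn–Banach theorem, there are $\lambda_j$ with $\sum_j\lambda_jf(j)=f(0)$ for all such $f$, and $\sum_j|\lambda_j|\le(1-8D^2/w)^{-1}$. Take $\nu=\sum_j\lambda_jQ_j$. ∎

Let $T_D$ denote the Chebyshev polynomial of degree $D$.

**Lemma 4 (Branching).** Let $H$ be connected, with $J\ge2$ vertex-disjoint connected subgraphs that each have a $(D-1)$-system of norm at most $b$. Then $H$ has a $D$-system of norm at most

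$$
b+\frac{b+T_D(b)}{J-1}.
$$

*Proof.* Enlarge the subgraphs to a partition of the vertices into connected parts $V_1,\dots,V_J$. Let $\Phi_j$ and $\nu_j$ be the constraints and the measure on $V_j$.

*A coupling of small norm.* By the Jordan decomposition, adding a common measure to both parts if necessary, we can write $\nu_j=\nu_{j,b}$, where

$$
\nu_{j,u}=\tfrac{1+u}2\,\nu_j^++\tfrac{1-u}2\,\nu_j^-
$$

and $\nu_j^\pm$ are probability measures. For $|u|\le1$, $\nu_{j,u}$ is a probability measure.

Take the nodes $u_i=\cos(i\pi/D)$ for $0\le i\le D$, and let $\lambda_i$ be their Lagrange polynomials evaluated at $b\ge1$. Then $(-1)^i\lambda_i\ge0$ and $T_D(u_i)=(-1)^i$, so $\sum_i|\lambda_i|=T_D(b)$. The measure

$$
\bar\nu=\sum_i\lambda_i\bigotimes_{j=1}^J\nu_{j,u_i}
$$

has mass one and norm at most $T_D(b)$. Interpolation is exact up to degree $D$. Hence the marginal of $\bar\nu$ on any $D$ or fewer parts is the product of their $\nu_j$.

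*Constraints.* Contract the parts and choose a spanning tree on $[J]$. Represent each tree edge by an edge of $H$. Each vertex now holds its old letter together with a label in $[J]$. We require:

1. Adjacent vertices in the same part have equal labels.
2. On the edge representing $ii'$, if the end in $V_i$ has label $j\ne i$ and $i'$ follows $i$ on the tree path to $j$, then the other end has label $j$. This applies in both directions.
3. Each constraint of $\Phi_j$ holds whenever its vertices have label $j$.

Under constraints 1 and 2, following any label along the tree leads to a part $V_j$ that is labeled $j$. Constraint 3 then requires all of $\Phi_j$. So the constraints are unsatisfiable.

*The measure.* Under $\nu_j^{\rm one}$, all labels equal $j$, the letters on $V_j$ follow $\nu_j$, and the other letters are fixed. Under $\nu^{\rm all}$, every part carries its own index as its label, and the letters follow $\bar\nu$. Put

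$$
\nu=\frac1{J-1}\Big(\sum_j\nu_j^{\rm one}-\nu^{\rm all}\Big).
$$

It has mass one and norm at most $(Jb+T_D(b))/(J-1)$, which is the stated bound. Constraints 1 and 2 hold on its support.

Let $|R|\le D$, and take an assignment on $R$ that violates constraint 3 for $\Phi_j$. Only $\nu_j^{\rm one}$ and $\nu^{\rm all}$ can give it mass. If $R\subseteq V_j$, these two have the same marginal on $R$, and they cancel. Otherwise $|R\cap V_j|\le D-1$. Both marginals factor over the parts that meet $R$, and the factor for $V_j$ is zero because $\nu_j$ belongs to a $(D-1)$-system. ∎

**Lemma 5.** If $a\ge1$ and a subgraph $H$ of $G$ has $\operatorname{td}(H)\ge a+wq$, then $H$ contains $2^q$ vertex-disjoint connected subgraphs of tree-depth at least $a$.

*Proof.* By iteration it suffices to treat $q=1$. Suppose that all connected subgraphs of tree-depth at least $a$ meet pairwise. Take a tree decomposition of $H$ with bags of size at most $w$. The bags that meet any one such subgraph form a subtree, and these subtrees meet pairwise. By the Helly property of subtrees, one bag meets all the subgraphs.

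Deleting this bag leaves components of tree-depth at most $a-1$. Placing the bag on a path above their forests gives $\operatorname{td}(H)\le w+a-1$, a contradiction. ∎

We can now prove the theorem. If $w>8D^2/\varepsilon$, Lemma 3 gives the required system.

Suppose instead that $\operatorname{td}(G)>wDq$. Put $J=2^q$, so that $J-1\ge5D^3/\varepsilon$. We claim that, for $0\le\ell\le D$, every connected subgraph of tree-depth at least $1+\ell wq$ has an $\ell$-system of norm at most

$$
b_\ell=1+\ell\varepsilon/D^3.
$$

For $\ell=0$, use a point mass and a vertex constraint that always fails.

For the inductive step, $b_{\ell-1}\le1+D^{-2}\le\cosh(\sqrt2/D)$. Hence $b_{\ell-1}\le2$ and $T_\ell(b_{\ell-1})\le\cosh\sqrt2<3$. Lemmas 5 and 4 give an $\ell$-system of norm at most $b_{\ell-1}+5/(J-1)\le b_\ell$.

Apply the claim with $\ell=D$ to a component of largest tree-depth. The resulting norm is at most $1+\varepsilon<1/(1-\varepsilon)$. ∎

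### A.6 Proof of Proposition 3

Let each patient's form consist of $C_k$ together with the criteria sets of $g-1$ independent, uniformly chosen sites. Fix an arm. Put $f_k=e_k$ if $c\ge1/K$, and $f_k=\mathbf 1\{e_k>0\}/K$ otherwise. Then $u(x)=\sum_kf_k(x)$ lies in $[\bar c,1]$.

For $1\le j\le g$, the moment $\mathbb E[(Y(z)-\frac12)f_{k_1}\cdots f_{k_j}]$ is identified at site $k_1$. Indeed, that site records all the required covariates with positive probability, and $f_{k_1}$ vanishes wherever $e_{k_1}$ does.

Define

$$
\psi(u)=T_g\Big(\frac{1+\bar c-2u}{1-\bar c}\Big)\Big/T_g\Big(\frac{1+\bar c}{1-\bar c}\Big).
$$

The polynomial $1-\psi$ has degree $g$ and no constant term. So $\mathbb E[(Y(z)-\frac12)(1-\psi(u(X)))]$ is identified. On $[\bar c,1]$,

$$
|\psi|\le2\Big(\frac{1-\sqrt{\bar c}}{1+\sqrt{\bar c}}\Big)^g\le2e^{-2g\sqrt{\bar c}}.
$$

The identified quantity is therefore within $e^{-2g\sqrt{\bar c}}$ of $\mu_z-\frac12$. Taking the difference between the arms proves the claim. ∎
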